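# Teaching with Polynomially Many Examples in Every Environment

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some examples are accessible, exact teaching and active learning of a linear threshold function of $n$ variables can take exponentially many examples, even if the weights are random. We show that for randomly perturbed targets the difficulty lies entirely in the leading $O(\log n)$ bits of each weight. For every set of accessible examples, once the weights are known to inverse polynomial accuracy, polynomially many accessible examples determine the labels of all the others with high probability. A teacher who has only such a rough estimate can find these examples with polynomially many labels. For uniformly random weights and documents of at least logarithmic length, labels of partial instances supply the estimate. Partial instance feedback then makes the label complexity polynomial on every pool, whereas $2^{\Omega(\sqrt n)}$ labels of whole documents can be necessary.

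## 1 Introduction

Kundu and Roth [1] introduced *Domain Exact Teaching*, in which the teacher may use only the examples allowed by an access function and the learner must become correct on all of them. They teach a monotone linear threshold function (MLTF) when the access function is an intersection of MLTFs. Their bound involves a product of numbers of minimal true instances, and a single factor can be exponential in $n$. They leave open whether supervision from a teacher provably lowers the label complexity of active learning. We take up two questions:

- Can a number of examples polynomial in $n$ suffice, whatever the access function?
- Can a teacher who knows the target only roughly find those examples, and so do exponentially better than an active learner?

For the first question, we prove that the answer is yes if the weights have been slightly perturbed and the learner has a rough estimate of them (Theorem 2.3). Nothing is assumed about the access function. Neither hypothesis can be dropped, even when the access function is one MLTF.

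For the second question, we show that the estimate is all the teacher needs to know in advance (Theorem 3.1). It can be obtained from a few bits of feedback per feature (Corollary 3.2) or from labels of partial instances (Theorem 4.1).

Earlier polynomial bounds restrict the data, average over all labelings, or use exact queries beyond labels of examples. Section 5 compares them with ours. All proofs are in the supplementary material at the end.

### 1.1 Preliminaries

The accessible domain is any set $X\subseteq\mathbb Z^n\setminus\{0\}$ of vectors of Euclidean length at most $L$. This covers word counts, and it covers Boolean examples with $L=\sqrt n$. Note that $|X|\le(2L+1)^n$.

A threshold $\theta$ is fixed, and a weight vector $v$ labels $x$ positive if $v\cdot x\ge\theta$. An unknown threshold can be treated as the weight of a constant feature. The target is $w$, and $0<\delta\le 1/2$ is a failure probability. The domain is fixed before $w$ is drawn.

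**Definition 1.** *A random vector $w$ is $\sigma$-smooth if, for every $v$, the total variation distance between $w$ and $w+v$ is at most $|v|/\sigma$.*

For example, an arbitrary vector plus $N(0,\sigma^2I)$ noise is $\sigma$-smooth. A uniform point of a cube of side $\ell$ is $(\ell/\sqrt n)$-smooth. Almost surely no example lies on the boundary of a smooth target, and we ignore this null event.

**Definition 2.** *A set $U$ containing $w$ is an $\eta$-estimate if every $v\in U$ labels $X$ in the same way as some $v'$ with $|v'-w|\le\eta$. A subset of $X$ is a teaching set given $U$ if every $v\in U$ that agrees with $w$ on it agrees with $w$ on all of $X$.*

**Definition 3.** *The cell of $w$ is $\{v:(v\cdot x-\theta)(w\cdot x-\theta)\ge0\text{ for all }x\in X\}$. An example $x\in X$ is a wall if $v\cdot x=\theta$ for some $v$ in the cell with $|v-w|\le\eta$. The set of walls is $W_\eta(X,w)$.*

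## 2 Is teaching tractable when nothing is assumed about the access function?

### 2.1 Domain Exact Teaching without an estimate or without perturbation

**Lemma 2.1.** *Let $n$ be even and $X=\{x\in\{0,1\}^n:\sum_i x_i\ge n/2\}$.*

1. *Let $w$ be uniform in $[0,1]^n$ and $\theta=n/20$. With probability $1-o(1)$, teaching $w$ among MLTFs takes at least $\binom n{n/2}$ examples.*
2. *Let $w$ be uniform in $[0,1]^n$ and $\theta=n/5$. An active learner that asks for at most $e^{n/200}$ labels errs somewhere on $X$ with probability at least $1/2-o(1)$.*
3. *Let $w=(1,\dots,1)$ and $\theta=n/2$. For every $\eta>0$, a teaching set given the ball of radius $\eta$ about $w$ has at least $\binom n{n/2}$ examples.*

### 2.2 Domain Exact Teaching a smooth target when the access function is arbitrary

The teacher presents the walls.

**Lemma 2.2.** *$W_\eta(X,w)$ is a teaching set given any $\eta$-estimate.*

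**Theorem 2.3.** *There is an absolute constant $c$ with the following property. Let $q=(nL/\delta)^c$. For every $X$, every $\theta$, every $\sigma$-smooth $w$ and every $\eta\le\sigma/q$,*
$$\Pr\big[\,|W_\eta(X,w)|\le q\,\big]\ge1-\delta .$$

The estimate alone is far from determining the labels. For standard Gaussian weights and $\theta=0$, a ball of radius $1/\mathrm{poly}(n)$ leaves $2^n/\mathrm{poly}(n)$ labels of the cube undetermined in expectation.

The proof passes a random plane through $w$. Many walls at $w$ force approximate linear relations on the cells of other points of this plane, at every scale. A rank argument shows that few points can force such relations. The error it adds at each scale is small and is never amplified by later scales, which is what keeps the bound polynomial.

## 3 Interactive Domain Exact Teaching when the teacher has only an estimate

Now the teacher knows only $U$ and can obtain labels of accessible examples. Algorithm 1 is the selective sampling rule of [2], started from $U$.

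**Algorithm 1** Compute a teaching set from an estimate $U$

1. Put $X$ in uniformly random order $x_1,x_2,\dots$
2. For each $i$, ask for the label of $x_i$ if two vectors of $U$ that are consistent with the labels obtained so far disagree on $x_i$.
3. Present the examples whose labels were asked for.

**Theorem 3.1.** *Algorithm 1 produces a teaching set given $U$. There is an absolute constant $c'$ such that the following holds with $q=(nL/\delta)^{c'}$, for every $X$, every $\theta$ and every $\sigma$-smooth $w$. With probability at least $1-\delta$ over $w$ and the order, the algorithm asks for at most $q$ labels, whichever $(\sigma/q)$-estimate it is given.*

If $U$ is a box, each step is a linear program, so the running time is polynomial in $|X|$ and the size of the input numbers.

The estimate can itself be conveyed by examples. Let $\theta>0$. A *feature example of precision $Q$* has value $\theta Q/j$ in one coordinate $i$, where $1\le j\le Q$, and zeros elsewhere. It is positive exactly when $w_i\ge j/Q$.

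**Corollary 3.2.** *Let $\theta>0$, let $w\in[0,1]^n$ be $\sigma$-smooth, and let $Q=\lceil q\sqrt n/\sigma\rceil$. With probability at least $1-\delta$, the labels of $n\lceil\log_2Q\rceil$ feature examples and $q$ accessible examples, chosen adaptively, determine all labels on $X$. At most $2n$ feature examples and these $q$ examples teach the target on $X$ to any consistent MLTF learner.*

For $L,1/\sigma,1/\delta\le\mathrm{poly}(n)$, this is $O(\log n)$ bits of feedback per feature. In the setting of Lemma 2.1(2), that feedback lowers the label complexity from $2^{\Omega(n)}$ to a polynomial.

## 4 Teaching Text Categorization with Partial Instances

We view a document $x\in\{0,1\}^n$ as a set of words, and call any subset of it a *partial instance*. The teacher labels only documents of the pool and their partial instances. This idealizes the feedback of [1], where the parts are sentences.

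**Algorithm 2** Teaching with partial instances, with parameter $k$

1. For each pair of words that occur together, choose a document containing both, and choose $3k$ further words of it. Ask for the labels of all subsets of these $3k+2$ words.
2. Run Algorithm 1, with $U$ the set of vectors consistent with these labels.

**Theorem 4.1.** *Let $w$ be uniform in $[-1,1]^n$ and $\theta=0$. For a suitable $k=O(\log(n/\delta))$, the following holds for every pool $X\subseteq\{0,1\}^n$ whose documents have at least $3k+2$ words. Algorithm 2 determines all labels on $X$, and with probability at least $1-\delta$ it asks for $\mathrm{poly}(n/\delta)$ labels.*

**Lemma 4.2.** *For the same target and infinitely many $n$, there is a pool of documents with more than $n/2$ words each on which the following holds. Any active learner that asks for at most $e^{\sqrt n/16}$ labels of whole documents errs somewhere with probability $\Omega(1)$.*

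## 5 Related Work

In [3], the authors show that the specification number of a Boolean threshold function is exponential in the worst case and at most $n^2$ on average. By [4], the average is $O(n)$ on every domain; see also [5, 6]. These averages give every labeling the same weight. Our result concerns perturbations of any given target, and Lemma 2.1 shows that the averages do not carry over to that setting.

In [7], the author shows that active learning of halfspaces can require every label of a pool. In [8], lower bounds are proved for biased halfspaces under Gaussian data. Positive results assume log-concave data [9], smooth data densities [10], or few possible normal directions [11]. We allow any set of integer examples and place the randomness in the target.

In [12], the authors obtain polynomial label complexity on every Boolean pool, for every target, by comparing distances to the boundary. Their teacher must resolve exponentially small differences between these distances. Other general results use arbitrary real queries [13] or questions about whole regions [14]. Our teacher supplies only a rough estimate and ordinary labels.

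Smoothed analysis is due to [15]. In [16], it is applied to optimization over an arbitrary subset of the cube, which suggested the form of Theorem 2.3. That analysis rests on polynomially large gaps, whereas here examples can be exponentially close to the boundary.

Several tools are borrowed. The passage from teaching sets to label complexity follows [17, 18]. Bases of maximum volume are the barycentric spanners of [19]. The Fourier estimate in Lemma B.2 is of the kind used for projection theorems [20]. Recovering the value at a point from other points on a line is in the spirit of [21]. Theorem 4.1 uses the subset sum theorem of [22].

## 6 Conclusion

For perturbed linear threshold functions, rough knowledge of the target makes both teaching and active learning polynomial on every accessible domain. Our exponents are very large and we have not tried to optimize them. It remains open to find the right exponents, and to decide whether Theorem 2.3 extends to real examples that may be arbitrarily close to parallel.

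## References

[1] G. Kundu and D. Roth. Teaching with examples in a real environment. University of Illinois at Urbana-Champaign.

[2] D. Cohn, L. Atlas, and R. Ladner. Improving generalization with active learning. *Machine Learning*, 1994.

[3] M. Anthony, G. Brightwell, and J. Shawe-Taylor. On specifying Boolean functions by labelled examples. *Discrete Applied Mathematics*, 1995.

[4] K. Fukuda, S. Saito, A. Tamura, and T. Tokuyama. Bounding the number of $k$-faces in arrangements of hyperplanes. *Discrete Applied Mathematics*, 1991.

[5] A. Kumar, A. Singla, Y. Yue, and Y. Chen. Average-case complexity of teaching convex polytopes via halfspace queries. arXiv:2006.14677.

[6] M. Anthony. Chamber geometry and specification numbers of Boolean threshold functions. arXiv:2606.29477.

[7] S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS*, 2004.

[8] I. Diakonikolas, D. Kane, and M. Ma. Active learning of general halfspaces: label queries vs membership queries. arXiv:2501.00508.

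[9] M.-F. Balcan and P. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

[10] E. Friedman. Active learning for smooth problems. In *COLT*, 2009.

[11] H. Black, K. G. Larsen, A. Mazumdar, B. Saha, and G. So. Actively learning halfspaces without synthetic data. arXiv:2509.20848.

[12] D. Kane, S. Lovett, S. Moran, and J. Zhang. Active classification with comparison queries. In *FOCS*, 2017.

[13] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan. Point location and active learning: learning halfspaces almost optimally. In *FOCS*, 2020.

[14] V. Kontonis, M. Ma, and C. Tzamos. Active learning with simple questions. In *COLT*, 2024.

[15] D. Spielman and S.-H. Teng. Smoothed analysis of algorithms. *Journal of the ACM*, 2004.

[16] R. Beier and B. Vöcking. Typical properties of winners and losers in discrete optimization. *SIAM Journal on Computing*, 2006.

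[17] S. Hanneke. Teaching dimension and the complexity of active learning. In *COLT*, 2007.

[18] Y. Wiener, S. Hanneke, and R. El-Yaniv. A compression technique for analyzing disagreement-based active learning. *JMLR*, 2015.

[19] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[20] R. Kaufman. On Hausdorff dimension of projections. *Mathematika*, 1968.

[21] Z. Dvir. On the size of Kakeya sets in finite fields. *Journal of the AMS*, 2009.

[22] G. Lueker. Exponentially small bounds on the expected optimum of the partition and subset sum problems. *Random Structures and Algorithms*, 1998.

# Supplementary Material

## A Proof of Lemma 2.2

Suppose that $|v-w|\le\eta$ and that $v$ agrees with $w$ on the walls but not on all of $X$. Then the segment from $w$ to $v$ meets the hyperplane $\{z:z\cdot x=\theta\}$ of some example $x$ that is not a wall. Let $v'$ be the first point at which this happens.

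The inequalities defining the cell hold at $v'$. For walls they hold at both ends of the segment, and for the other examples they hold by the choice of $v'$. So the example met at $v'$ is a wall, a contradiction. ∎

## B Proof of Theorem 2.3

Rescale $w$ and $\theta$ so that $\sigma=1$. Let $P=\lceil(C_0nL/\delta)^{13}\rceil$, where $C_0$ is a large absolute constant. The constants in $O(\cdot)$ are absolute and independent of $C_0$. Put
$$m=P^{10},\qquad R=P^{37},\qquad \eta=P^{-56},\qquad \tau=P^{-62},\qquad M=\tau^{-10}.$$
Decreasing $\eta$ only removes walls, so it suffices to treat this value. Define
$$a_x=\frac{x}{|x|},\qquad r_x(w)=\frac{w\cdot x-\theta}{|x|},$$
$$K(w)=\{u:\ |u|\le\eta,\ \ |a_x\cdot u|\le|r_x(w)|\text{ for all }x\in X\}.$$
Thus $K(w)$ consists of the short vectors $u$ for which both $w+u$ and $w-u$ lie in the cell.

For $2^{-P}\le D\le\eta$, call $w$ *$D$-crowded* if there are $u\in K(w)$ and a set $C$ of $M$ pairwise nonparallel examples such that
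$$D/2\le|r_x(w)|\le D\quad\text{and}\quad \frac{a_x\cdot u}{r_x(w)}\ge\frac1P\qquad\text{for all }x\in C.$$

We show that crowded points are rare, and then that a typical point with many walls is crowded. We use the following fact twice. If a basis of maximum volume for the span of a compact set is chosen from that set, then every member of the set has coefficients in $[-1,1]$. This follows from Cramer's rule.

### B.1 A rank argument across scales

**Lemma B.1.** *Let $u:[m]^S\to\mathbb R^n$ and $T_1,\dots,T_S>0$. For all but a fraction $2nS/m$ of the points $p\in[m]^S$, every choice of $V_0,\dots,V_S\in\mathbb R^n$ satisfies*
$$|V_0\cdot u(p)|\le4n^2\sum_{s=0}^S\mathcal E_s .$$
*Here, writing $t_s=(p'_s-p_s)T_s$:*

- *$\mathcal E_0$ is the maximum of $|(V_0-V_1/t_1)\cdot u(p')|$ over $p'$ differing from $p$ exactly in coordinate $1$.*
- *For $0<s<S$, $\mathcal E_s$ is the maximum of $|(V_s/t_s-V_{s+1}/t_{s+1})\cdot u(p')|$ over $p'$ differing from $p$ exactly in coordinates $s$ and $s+1$.*
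- *$\mathcal E_S$ is the maximum of $|V_S\cdot u(p')/t_S|$ over $p'$ differing from $p$ exactly in coordinate $S$.*

*Proof.* We define sets $G_s$ and maps $J_s:G_s\to\mathbb R^n$ by downward induction, starting with $G_{S+1}=[m]^S$ and $J_{S+1}=0$.

On each grid line in direction $s$, consider the vectors $(u,J_{s+1})(p)\in\mathbb R^{2n}$ at the points $p\in G_{s+1}$. Choose among them a basis of maximum volume for their span, and call its at most $2n$ points pivots. Let $G_s$ be $G_{s+1}$ without the pivots. For $p\in G_s$ we have
$$(u,J_{s+1})(p)=\sum_{p'}\lambda^s_{pp'}\,(u,J_{s+1})(p'),\qquad|\lambda^s_{pp'}|\le1,$$
where $p'$ runs over the pivots of the line through $p$. Set
$$J_s(p)=\sum_{p'}\lambda^s_{pp'}\,\frac{u(p')}{(p'_s-p_s)T_s}.$$

Each step removes at most a fraction $2n/m$ of the grid. Let $p\in G_1$. The definitions give
$$|V_0\cdot u(p)-V_1\cdot J_1(p)|\le2n\mathcal E_0,\qquad|V_S\cdot J_S(p)|\le2n\mathcal E_S .$$
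For $0<s<S$, each pivot $p'$ of step $s$ belongs to $G_{s+1}$, so it has its own expansion in direction $s+1$. Therefore
$$J_s(p)=\sum_{p',p''}\lambda^s_{pp'}\lambda^{s+1}_{p'p''}\frac{u(p'')}{t_s},\qquad J_{s+1}(p)=\sum_{p',p''}\lambda^s_{pp'}\lambda^{s+1}_{p'p''}\frac{u(p'')}{t_{s+1}},$$
where $t_s$ and $t_{s+1}$ are computed from $p''-p$. Hence $|V_s\cdot J_s(p)-V_{s+1}\cdot J_{s+1}(p)|\le4n^2\mathcal E_s$. Adding these inequalities proves the lemma. ∎

### B.2 Relations forced by a crowded point

Fix a $D$-crowded $w$, together with its $u$ and $C$. Write $r_x=r_x(w)$, and let $\operatorname{avg}$ denote the average over $x\in C$. Let $g_1,g_2$ be independent standard Gaussian vectors in $\mathbb R^n$. Put
$$y_x=(a_x\cdot g_1,\ a_x\cdot g_2),\qquad\kappa(y)=\tau^{-2}e^{-|y|^2/2\tau^2},$$
$$V_0=\operatorname{avg}\frac{\kappa(y_x)\,a_x}{r_x},\qquad V_j=-\operatorname{avg}\partial_j\kappa(y_x)\,a_x\quad(j=1,2).$$
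For $t\in\mathbb R^2$ let $K_t=K(w+t_1g_1+t_2g_2)$. Every $v\in K_t$ satisfies
$$|a_x\cdot v|\le|r_x+t\cdot y_x|.\tag{1}$$

**Lemma B.2.** *With expectations taken over $g_1,g_2$:*

1. *$Z=V_0\cdot u$ is nonnegative, $\mathbb EZ\ge1/(2P)$ and $\mathbb EZ^2=O(P^2)$. Also $\mathbb E|V_j|=O(P)$ for $j=1,2$.*
2. *If $t=(t_1,0)$ and $|t|\ge D$, then*
$$\mathbb E\sup_{v\in K_t}|(V_0-V_1/t_1)\cdot v|=O\big(\tau|t|/D+PD/|t|\big).$$
3. *If $t_1t_2\neq0$ and $|t|\ge D$, then*
$$\mathbb E\sup_{v\in K_t}|(V_1/t_1-V_2/t_2)\cdot v|=O\Big(P\,\big(\tau+D/|t|\big)\,\frac{|t|^2}{|t_1t_2|}\Big).$$

*Proof.* We begin with a general estimate. Nonparallel integer vectors satisfy $|x|^2|x'|^2-(x\cdot x')^2\ge1$. So distinct $x,x'\in C$ have $|a_x\cdot a_{x'}|\le1-\gamma$, where $\gamma=1/(2L^4)$. Consequently
$$0<\mathbb E\,e^{i(\xi\cdot y_x+\zeta\cdot y_{x'})}\le e^{-\gamma(|\xi|^2+|\zeta|^2)/2}.$$

Let $\chi_x$ be Schwartz functions on $\mathbb R^2$ that do not depend on $g_1,g_2$, with
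$$|\chi_x|\le H,\qquad|\hat\chi_x(\xi)|\le F\,(1+|\xi|)^3.$$
Fourier inversion gives $|\mathbb E\,\chi_x(y_x)\chi_{x'}(y_{x'})|=O(F^2\gamma^{-6})$ for $x\ne x'$. Expanding the square, we obtain for fixed vectors $b_x$
$$\mathbb E\,|\operatorname{avg}\chi_x(y_x)b_x|^2=O\big(H^2/M+F^2\gamma^{-6}\big)\operatorname{avg}|b_x|^2.\tag{2}$$

Let $A=\operatorname{avg}a_xa_x^{\top}$ and $b_x=A^{-1/2}a_x$, with the inverse taken on the range of $A$. Then $\operatorname{avg}|b_x|^2\le n$ and $a_x\cdot v=b_x\cdot A^{1/2}v$. By (1), for $|t|\ge D$,
$$\mathbb E\sup_{v\in K_t}|A^{1/2}v|^2\le\mathbb E\operatorname{avg}(r_x+t\cdot y_x)^2\le2|t|^2.$$
Since $\sqrt n\,\gamma^{-3}\le P$, the Cauchy–Schwarz inequality and (2) give
$$\mathbb E\sup_{v\in K_t}|\operatorname{avg}\chi_x(y_x)\,a_x\cdot v|=O\big(P\,|t|\,(\tau^5H+F)\big).\tag{3}$$

Below we use that $\hat\kappa(\xi)=2\pi e^{-\tau^2|\xi|^2/2}$ and that each $y_x$ has density at most $1/(2\pi)$.

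*Part 1.* Each ratio $a_x\cdot u/r_x$ lies in $[1/P,1]$, and $\mathbb E\kappa(y_x)=1/(1+\tau^2)$. This gives $Z\ge0$ and the lower bound on $\mathbb EZ$. For the upper bounds, apply (2) to $\chi_x=\kappa$ with $b_x=a_x\cdot u/r_x$, and to $\chi_x=\partial_j\kappa$ with $b_x=a_x$.

*Part 2.* Define $\chi_x$ by
$$\frac{\kappa(y)}{r_x}+\frac{\partial_1\kappa(y)}{t_1}=\frac{\kappa\big(y+(r_x/t_1,0)\big)}{r_x}+\chi_x(y).$$
Evaluate the left side at $y_x$, multiply by $a_x\cdot v$ and average. The result is $(V_0-V_1/t_1)\cdot v$.

By (1), the first term on the right contributes, in expected supremum, at most
$$\frac2D\cdot\frac1{2\pi}\int\kappa(z)\,|t_1z_1|\,dz=O(\tau|t|/D).$$
The function $\chi_x$ is a second order Taylor remainder divided by $r_x$. So we may take $F=O(D/|t|^2)$ and $H=O(\tau^{-4}D/|t|^2)$. By (3), it contributes $O(PD/|t|)$.

*Part 3.* Let $e=t/|t|$ and $f=(t_2,-t_1)/|t|$. Then
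$$V_1/t_1-V_2/t_2=-\frac{|t|}{t_1t_2}\operatorname{avg}\partial_f\kappa(y_x)\,a_x.\tag{4}$$
We compare $\kappa$ with a kernel that is much narrower in direction $e$ and is centred where the right side of (1) vanishes:
$$\kappa_x(y)=\tau^{-3}\exp\Big(-\frac{(f\cdot y)^2}{2\tau^2}-\frac{(e\cdot y+r_x/|t|)^2}{2\tau^4}\Big).$$
By (1),
$$\mathbb E\sup_{v\in K_t}|\operatorname{avg}\partial_f\kappa_x(y_x)\,a_x\cdot v|\le\frac1{2\pi}\int|\partial_f\kappa_x(y)|\,|r_x+t\cdot y|\,dy=\frac1{2\pi}\cdot\frac2\tau\cdot2\tau^2|t|\le\tau|t|.$$

Next,
$$|\hat\kappa(\xi)-\hat\kappa_x(\xi)|\le2\pi\big(\tau^2|\xi|^2/2+D|\xi|/|t|\big).$$
So for $\chi_x=\partial_f(\kappa-\kappa_x)$ we may take $F=O(\tau^2+D/|t|)$ and $H=O(\tau^{-4})$. By (3), this difference contributes $O(P|t|(\tau+D/|t|))$. Substituting both bounds in (4) finishes the proof. ∎

### B.3 Crowded points are rare

**Lemma B.3.** *For $2^{-P}\le D\le\eta$, the probability that $w$ is $D$-crowded is $O(P^{-2})$.*

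*Proof.* Choose $u(w)$ and $C(w)$ for every $D$-crowded point $w$. The conditions are semialgebraic, so the choice can be made measurable. At all other points let $u$, $V_0$, $V_1$, $V_2$ and $Z$ be zero. Draw $g_1,g_2$ independently of $w$.

Let $T_s=2^{s-1}RD$, and let $S$ be the largest index with $T_S\le P^{-19}$. Then $1\le S\le P$ and $T_S>P^{-19}/2$. For $s\ge3$ put $g_s=g_{s-2}$ and $V_s=V_{s-2}$, so that consecutive scales alternate between the two directions.

Define $\bar{\mathcal E}_s(w,g)$ like $\mathcal E_s$ in Lemma B.1, with two changes. Each step $t_s$ that occurs ranges over all $jT_s$ with $0<|j|<m$. The vector $u(p')$ is replaced by an arbitrary member of $K$ at the point reached from $w$ by the steps $t_sg_s$.

Each maximum involves at most $2m$ steps or $4m^2$ pairs of steps. Every step has length at least $RD$, and consecutive steps satisfy
$$\frac{t_s^2+t_{s+1}^2}{|t_st_{s+1}|}\le3m.$$
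We bound each maximum by a sum and apply Lemma B.2. This gives
$$\mathbb E\Big[4n^2\sum_s\bar{\mathcal E}_s\Big]=O(P^2)\Big[m\Big(mR\tau+\frac PR\Big)+Sm^3P\Big(\tau+\frac1R\Big)+\frac{P\eta}{T_S}\Big]=O(P^{-3}).$$

Let $\mathcal F$ be the set of pairs $(w,g)$ for which $Z>4n^2\sum_s\bar{\mathcal E}_s$. Fix $w$ and $g$, write $z_p=\sum_sp_sT_sg_s$, and apply Lemma B.1 to the map $p\mapsto u(w+z_p)$. Its conclusion holds for every choice of the vectors $V_s$, and in particular for those attached to the point $w+z_p$. So $(w+z_p,g)\in\mathcal F$ for at most a fraction $2nS/m$ of the grid.

Given $g$, the total variation distance between $w$ and $w+z_p$ is at most $|z_p|$. Moreover $\mathbb E|z_p|\le2mT_S\sqrt n$. Hence
$$\Pr[\mathcal F]\le2nS/m+2mT_S\sqrt n=O(P^{-8}).$$
Finally, by Lemma B.2(1) and the Cauchy–Schwarz inequality,
$$\frac{\Pr[w\text{ is }D\text{-crowded}]}{2P}\le\mathbb EZ\le O(P^{-3})+\sqrt{\mathbb EZ^2\cdot\Pr[\mathcal F]}=O(P^{-3}).\qquad∎$$

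### B.4 From walls to crowded points

**Lemma B.4.** *Let $\Lambda=8n(n+1)/\delta$. With probability at least $1-3\delta/8$, every $v$ in the cell with $|v-w|\le\eta$ satisfies $(w-v)/\Lambda\in K(w)$.*

*Proof.* Let $\rho=\delta/8$ and $\varepsilon=\delta/(8n)$. Adding to $w$ a uniform point of the ball of radius $\rho$ changes its law by at most $\rho$ in total variation. It therefore suffices to bound the failure probability by $\delta/4$ when $w$ is uniform in an arbitrary ball of radius $\rho$.

The cells cut this ball into convex bodies. Let $B$ be the one containing $w$, and take the centre of its John ellipsoid as origin. John's theorem gives $-B\subseteq nB$.

Except with probability $n\varepsilon+n\eta/\rho\le\delta/4$, the point $w$ lies in $(1-\varepsilon)B$ and is at distance at least $\eta$ from the boundary of the ball. In that case $v\in B$, so $w-v\in(n+1)B$. It follows that
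$$w+(w-v)/\Lambda\in(1-\varepsilon)B+\varepsilon B=B.$$
Also $w-(w-v)/\Lambda\in B$, by convexity. ∎

We can now finish the proof of Theorem 2.3. Shifting $w$ by $2da_x$ shows that $\Pr[|r_x(w)|\le d]\le2d$. Since $2^{1-P}|X|\le\delta/8$, with probability at least $1-\delta/8$ every $|r_x(w)|$ exceeds $2^{-P}$. Assume this event and that of Lemma B.4.

For each wall $x$ we have $|r_x(w)|\le\eta$, and Lemma B.4 gives $u_x\in K(w)$ with $a_x\cdot u_x/r_x(w)=1/\Lambda$. Expand $u_x$ in a basis $u_1,\dots,u_n\in K(w)$ of maximum volume. Then one of the $2n$ vectors $u=\pm u_i$ satisfies
$$a_x\cdot u/r_x(w)\ge1/(n\Lambda)\ge1/P.$$
Also $D/2\le|r_x(w)|\le D$ for one of the at most $P$ values $D=2^{-j}\eta\ge2^{-P}$.

A line through the origin contains at most $2L$ examples. By the pigeonhole principle, if there are more than $4nLPM$ walls, then $w$ is $D$-crowded for one of these values of $D$. By Lemma B.3 this has probability $O(1/P)$, which is at most $\delta/2$ when $C_0$ is large.

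The failure probabilities add up to at most $\delta$. Both $4nLPM$ and $1/\eta$ are at most $(nL/\delta)^c$ for an absolute constant $c$. ∎

## C Proofs for Section 3

**Proof of Theorem 3.1.** A label that is not asked for is implied by $U$ and the earlier labels. So the output is a teaching set given $U$.

Let $\ell=1+\lfloor\log_2|X|\rfloor$ and $\delta_0=\delta/(6\ell)$. Let $q_0=(nL/\delta_0)^c$ and $\eta=\sigma/q_0$. Write $X_i=\{x_1,\dots,x_i\}$ and $W_i=W_\eta(X_i,w)$. By Theorem 2.3, $\Pr[|W_i|>q_0]\le\delta_0$ for each $i$.

Suppose that $U$ is an $\eta$-estimate and the label of $x_i$ is asked for. Then some $v$ within distance $\eta$ of $w$ agrees with $w$ on $X_{i-1}$ and disagrees on $x_i$. The segment from $w$ to $v$ shows that $x_i\in W_i$. So it suffices to count the indices with $x_i\in W_i$.

We first bound all the $|W_i|$ at once. Fix $j$, and suppose that $i$ is the largest index in $[2^j,2^{j+1})$ with $|W_i|\ge4q_0$. This event is determined by $w$, the set $X_i$ and the order of the later examples. Given these, $X_{2^j}$ is a uniformly random subset of $X_i$ of at least half its size.

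By Markov's inequality applied to the number of omitted walls, $X_{2^j}$ retains more than a quarter of $W_i$ with probability at least $1/3$. Each retained wall is a wall of $X_{2^j}$, so in that case $|W_{2^j}|>q_0$. Hence such an index $i$ exists with probability at most $3\delta_0$. Summing over $j$, we have $|W_i|<4q_0$ for all $i$ with probability at least $1-\delta/2$.

Given $w$ and $X_i$, the example $x_i$ is uniform in $X_i$. So the expected number of indices with $x_i\in W_i$ and $|W_i|<4q_0$ is at most $\sum_i4q_0/i\le4q_0\ell$. By Markov's inequality, this number is at most $8q_0\ell/\delta$ except with probability $\delta/2$. Since $\ell\le1+n\log_2(2L+1)$, the theorem follows. ∎

**Proof of Corollary 3.2.** Almost surely every $w_i<1$. Binary search finds $j_i$ with $j_i/Q\le w_i<(j_i+1)/Q$. The resulting box is a $(\sigma/q)$-estimate, so Theorem 3.1 applies.

Among nonnegative vectors, the box is defined by at most $2n$ feature examples, at least one of which is negative. An MLTF consistent with them therefore has a positive threshold. After rescaling that threshold to $\theta$, its weight vector lies in the box. ∎

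## D Proof of Theorem 4.1

We use the following consequence of [22]. There is an absolute constant $C_1$ such that, for $0<\varepsilon<1/2$ and $k\ge C_1\log(1/\varepsilon)$ independent uniform numbers in $[-1,1]$, with probability at least $1-\varepsilon$ every point of $[-1/2,1/2]$ is within $\varepsilon$ of a subset sum. By joining eight groups and enlarging $C_1$, we may replace $[-1/2,1/2]$ by $[-4,4]$.

Let $p\ge10$ be an integer to be chosen. Put $\varepsilon=1/(4p^2)$ and $k=\lceil C_1\log(1/\varepsilon)\rceil$. Write $w(A)=\sum_{i\in A}w_i$.

**One pair of words.** Split the $3k$ further words chosen for the pair into three groups of size $k$. Except with probability $3\varepsilon$, for every integer $|j|\le4p^2$ the three groups have subsets $A_j$, $B_j$, $E_j$ whose weights are within $\varepsilon$ of $j/p^2$. We take $A_0=B_0=\emptyset$.

Let $v\in U$, and suppose that $j+l\ge j'+l'+2$, with all indices in range. Then $A_j\cup B_l\cup E_{1-j-l}$ is positive and $A_{j'}\cup B_{l'}\cup E_{1-j-l}$ is negative. Hence
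$$v(A_j)+v(B_l)>v(A_{j'})+v(B_{l'}).$$
In particular $\Delta=v(B_p)$ is positive, and for $|j|\le3p^2$,
$$v(A_{j+p-2})<v(A_j)+\Delta<v(A_{j+p+2}).$$
Iterating from $j=0$ in both directions gives, for every integer $|l|\le2p$,
$$v(A_{lp-2|l|})\le l\Delta\le v(A_{lp+2|l|}).$$
Both of these sets have $w$-weight within less than $5/p$ of $l/p$.

Let $i$ be either word of the pair. For $l=\lceil5-pw_i\rceil$, the set $A_{lp-2|l|}\cup\{i\}$ is positive, so $v_i\ge-l\Delta$. For $l=\lfloor-5-pw_i\rfloor$, the set $A_{lp+2|l|}\cup\{i\}$ is negative, so $v_i<-l\Delta$. Thus both words satisfy
$$|v_i/(p\Delta)-w_i|\le6/p,\tag{5}$$
with the same $\Delta$.

**All words.** Let $\eta$ be the accuracy required by Theorem 3.1 for $L=\sqrt n$, $\sigma=2/\sqrt n$ and failure probability $\delta/2$. Take $p=\lceil C_2n^3/(\delta\eta)\rceil$, with $C_2$ a large constant.

With probability at least $1-\delta/2$, inequality (5) holds for all pairs and all $v\in U$, and every $|w_i|$ is at least $\delta/(4n)$. Then, for two words that occur together, the ratios $v_i/w_i$ are positive and agree up to a factor $1+O(n/(\delta p))$. Within a connected component of the co-occurrence graph, they agree up to a factor $1+O(n^2/(\delta p))$.

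Each document lies in one component and $\theta=0$. So we may rescale $v$ by a positive number on each component, and reset it to $w_i$ on unused words, without changing any label on $X$. This produces $v'$ with
$$|v'-w|=O\big(n^{5/2}/(\delta p)\big)\le\eta.$$
Hence $U$ is an $\eta$-estimate. Step 1 asks for at most $n^22^{3k+2}=\mathrm{poly}(n/\delta)$ labels, and Theorem 3.1 bounds the number asked for in step 2. ∎

## E Proofs of the lower bounds

**Proof of Lemma 2.1.** For uniform $w\in[0,1]^n$, with probability $1-o(1)$ the smallest $n/2$ weights sum to $(1/8+o(1))n$ and the largest $n/2$ sum to $(3/8+o(1))n$.

(1) On this event all of $X$ is positive. If $x$ has exactly $n/2$ ones, the monotone vector $\theta(\mathbf 1-x)$ labels $x$ negative and the rest of $X$ positive. So every such $x$ must be presented.

(2) By averaging, we may assume that the learner is deterministic. By Hoeffding's inequality, a fixed $x\in X$ is negative with probability at most $e^{-n/100}$. Apply a union bound to the queries that the learner makes when all answers are positive. With probability $1-o(1)$ it receives only positive answers, and so it outputs one fixed labeling.

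With probability $1-o(1)$, the true labeling is not constant on the examples with $n/2$ ones. Any such labeling is changed by some permutation of the coordinates, and the permuted labeling is equally likely. So each has probability at most $1/2$.

(3) Let $x$ have exactly $n/2$ ones. For small $\varepsilon>0$, the vector $w+\varepsilon\big(n(\mathbf 1-x)-x\big)$ is within $\eta$ of $w$ and disagrees with it on $X$ only at $x$. ∎

**Proof of Lemma 4.2.** Let $n=b^2$ with $b$ even and large. Each document consists of the first $n/2$ words and any $4b$ of the others. Condition on the event that the first $n/2$ weights have sum in $[-2b,-b]$. By the central limit theorem, this event has probability $\Omega(1)$.

By Hoeffding's inequality, a fixed document is then positive with probability at most $e^{-b/8}$. So with probability $1-o(1)$, a deterministic learner that asks for at most $e^{b/16}$ labels receives only negative answers and outputs one fixed labeling.

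With probability $1-o(1)$, the last $n/2$ weights include $4b$ that exceed $3/4$ and $4b$ that are negative, so the true labeling is not constant. Permutations of the last $n/2$ words act transitively on the pool and preserve the conditional law. Hence each nonconstant labeling has conditional probability at most $1/2$. The learner therefore errs with conditional probability at least $1/2-o(1)$. Averaging extends this to randomized learners. ∎
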